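# Asymptotic Identification of the Shock Distribution in Finite-State Dynamic Discrete Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-state dynamic discrete choice models with an unknown distribution of utility shocks are set identified. We determine how much remains unidentified when the number of states $K$ is large. The number of alternatives is fixed, discount factors are bounded away from one, and the true shocks have a positive, light-tailed density. Payoffs contain an observed shifter drawn independently across states from a heavier-tailed density. Transitions are arbitrary but do not depend on the shifters.

Let the remaining payoffs, the discount factor, and the agent's beliefs range over a bounded class with metric entropy $H$ at resolution $1/K$. With probability approaching one, choice probabilities determine the shock distribution, among those obeying a first-moment bound, up to location and an error of $(1+H)K^{-1+o(1)}$. No other primitive needs to be identified, and the dependence on $H$ is optimal in the worst case. For linear payoffs and known transitions satisfying rank conditions, the utility parameters and the discount factor are determined to within $K^{-1+o(1)}$. With three or more alternatives, the sharp bounds on a counterfactual choice probability then have width $K^{-1}\exp\{\Theta(\sqrt{\log K\log\log K})\}$.

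## 1. Introduction

Dynamic discrete choice models describe an agent who repeatedly picks one of finitely many actions and accounts for its effect on future states. Rust (1994) and Aguirregabiria and Mira (2010) survey their uses. The primitives are per-period payoffs, a discount factor, beliefs about state transitions, and a distribution of utility shocks.

Applied work usually takes a finite observed state space and, after Rust (1987), assumes extreme value shocks. One defense of this practice is that the data cannot reveal the distribution. If payoffs are unrestricted, any shock distribution with a positive density can reproduce the observed conditional choice probabilities (CCPs); see Hotz and Miller (1993) and Magnac and Thesmar (2002).

More can be learned when payoffs are restricted. Aguirregabiria (2010), Blevins (2014), Chen (2017), and Buchholz, Shum, and Xu (2021) obtain point identification with continuous states. For binary choice with finitely many states, Norets and Tang (2014) prove set identification and compute the identified sets. Christensen and Connault (2023) compute bounds over neighborhoods of a parametric distribution.

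For multinomial choice, Norets (2011) characterizes the identified sets, which are hard to compute. Norets and Shimizu (2022) explore them with a prior on Gumbel mixtures and prove that the posterior concentrates on them. Manski (2007), Tebaldi, Torgovitsky, and Yang (2023), and Scheid et al. (2026) study related bounds by linear programming. These results leave the size of the sets open. The size determines whether the distributional assumption can be dropped at little cost, and how much the prior can matter in the limit.

In this paper, we bound that size in generic models with many states. Genericity means that payoffs include an observed shifter with large support, drawn independently across states. Under the assumptions of Section 3, we prove three results.

1. The shock distribution is nearly determined up to location, whether or not payoffs, discounting, and beliefs are. If these depend on $d\ge1$ parameters, the error is at most $dK^{-1+o(1)}$. It therefore vanishes for $d\le K^{1-a}$ with any $a>0$, whereas the nonidentification result above uses $d$ of order $K$.
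2. Neither the linear dependence on complexity nor, with three or more alternatives, the subpolynomial factor can be removed.
3. For linear payoffs and known transitions, rank conditions give the rate $K^{-1+o(1)}$ for utility parameters, the discount factor, and counterfactuals.

The main obstacle is dynamic. The CCPs reveal a distribution function at $K$ points, but the locations of these points are unknown. Each depends on every primitive, including the unknown distribution, and on the shifters at all states. We condition on the true value function. This makes the true points nearly independent, and it turns an error in discounting or beliefs into a fixed error in payoffs. We then show that any competing model behaves, on a large set of weakly interacting states, like a single one-state dynamic program.

Several tools are borrowed. The shifter is a special regressor in the sense of Lewbel (2000), and Khan and Tamer (2010) explain the role of relative tails for such regressors. The linearization of the Bellman equation follows Hotz and Miller (1993) and Chiong, Galichon, and Shum (2016). Our interpolation lemma combines tensor Haar expansions with the counting argument of Blumer et al. (1987). Dimension-free exponents for distribution functions appear in the entropy bounds of Blei, Gao, and Li (2007) and, for chosen queries, in Castiglioni, Lunghi, and Marchesi (2026). Sonnleitner and Ullrich (2023) survey recovery from random points.

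Sections 2 and 3 give the model and assumptions. Section 4 states the results, and Section 5 checks the rank conditions in Rust's model. Proofs are in the appendix.

## 2. General Model Setup

The observed states are $x\in X=\{1,\ldots,K\}$ and the alternatives are $j=0,\ldots,J$. The per-period payoff is
$$u(x,j)+\xi(x,j)+\epsilon_j .$$
The shifter $\xi(x)\in\mathbb R^{J+1}$ is known to the agent and the econometrician. It can be read as minus a price vector, and its unit coefficient fixes the scale of utility. We normalize $\epsilon_0=0$. The vector $\epsilon\in\mathbb R^J$ is i.i.d. over time and independent of the observed states. Its distribution $F$ has a free location.

The agent discounts by $\beta$ and believes that action $j$ moves the state according to a stochastic matrix $G^j$ with rows $G^j_x$. We call $m=(u,\beta,G)$ a *structure*. Throughout, $|\cdot|$ is the maximum norm and $B_k=[-k,k]^J$.

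For $F$ with a density and finite mean, put
$$W_F(v)=\int\max\{0,v_1+\epsilon_1,\ldots,v_J+\epsilon_J\}\,dF(\epsilon),\qquad p_F=\nabla W_F .$$
The vector $p_F(v)$ lists the probabilities of alternatives $1,\ldots,J$ at value differences $v$. The *Emax* function $Q$ and the value differences $V$ solve
$$
\begin{aligned}
Q(x)&=u(x,0)+\xi(x,0)+\beta G^0_xQ+W_F(V(x)),\\
V_j(x)&=u(x,j)-u(x,0)+\xi(x,j)-\xi(x,0)+\beta(G^j_x-G^0_x)Q .
\end{aligned}\tag{1}
$$
The CCPs are $P(m,F)=(p_F(V(x)))_{x\in X}$.

Let $\Sigma=\{q\in\mathbb R^J_+:\sum_jq_j\le1\}$. For a policy $q:X\to\Sigma$, define
$$G^q_x=G^0_x+\sum_{j\ge1}q_j(x)(G^j_x-G^0_x),\qquad M^q_j=\beta(G^j-G^0)(I-\beta G^q)^{-1}.$$
The operator $M^q=(M^q_1,\ldots,M^q_J)$ maps scalar functions on $X$ to $\mathbb R^J$-valued ones. We write $M$ when $q=0$.

## 3. Semiparametric Model

Fix $J\ge1$, $\bar\beta<1$, and $\bar u>1$. All structures satisfy $|u|\le\bar u$ and $0\le\beta\le\bar\beta$. Candidate distributions range over the set $\mathcal F$ of all $F$ with a density and $\int|\epsilon|\,dF\le\bar u$. Their densities need not be bounded or smooth.

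The true structure $m_0=(u_0,\beta_0,G_0)$ is nonrandom and has $|u_0|\le\bar u-1$. It may otherwise vary arbitrarily with $K$. The true distribution $F_0$ is fixed. We write $W_0,p_0,Q_0,V_0,P_0$ for the true objects, and $p(x)=p_0(V_0(x))$.

**Assumption 1.** $F_0$ has a continuous positive density $f_0(\epsilon)\le Ce^{-c|\epsilon|^\gamma}$ for some $\gamma>0$, and $\int|\epsilon|\,dF_0<\bar u$.

**Assumption 2.** The vectors $\xi(x)$ are independent, with densities satisfying
$$ce^{-C|t|^{\gamma/2}}\le\psi_x(t)\le Ce^{-|t|^{c}} .$$

Assumption 1 covers logit, probit, and finite Gumbel mixtures. The shifters are drawn once, and probability statements refer to that draw. We abbreviate "with probability approaching one as $K\to\infty$" to w.p.a.1. The positive constants $c,C$ may change from line to line. They depend only on $J,\bar\beta,\bar u,F_0$, and the constants in the stated conditions.

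The econometrician specifies a nonrandom class $\mathcal M$ of structures. Let $H(\delta)$ be the logarithm of the smallest number of $\delta$-balls centered in $\mathcal M$ that cover it in the distance
$$|u-u'|+|\beta-\beta'|+\max_{x,j}\|G^j_x-G'^j_x\|_1 .$$
We measure the error in $F$ by
$$\Delta(F)=\inf_{\mu\in\mathbb R^J}\ \sup_{v\in\mathbb R^J}|p_F(v+\mu)-p_0(v)| .$$
Alternative 0 has probability $F(-v)$, so $J\Delta(F)$ bounds the Kolmogorov distance between $F$ and $F_0$ up to location. Finally, put
$$n=\lceil\log_2K\rceil,\qquad L=\exp\sqrt{n\log n}.$$
Every fixed power of $L$ is $K^{o(1)}$, and every fixed power of $n$ is $L^{o(1)}$.

## 4. Identification Results and Asymptotics

Assumptions 1 and 2 are maintained below, and $K$ is taken sufficiently large.

### 4.1 Intermediate Results

Fix $R=Cn^{1/\gamma}$ so that $F_0(|\epsilon|>(R-3)/4)\le1/K$. The first lemma describes the joint law of the true value differences for arbitrary transitions.

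**Lemma 1.**

(i) $E|Q_0(x)|+E|V_0(x)|\le C$ for all $x$, and $|\xi|\le n^C$ w.p.a.1.

(ii) There is a set $X_0$, determined by $Q_0$, that contains at least $K/2$ states w.p.a.1 and has the following property. For $x\in X_0$, the density of $V_0(x)$ given $Q_0$ and all other $V_0(y)$ is at least $1/n$ on $B_1$ and at least $1/L$ on $B_R$.

(iii) $Q_0$ has a density bounded by $C^K$. The vectors $V_0(x)$ at any $k$ distinct states have a joint density bounded by $C^k$.

The second lemma recovers choice probabilities from points whose locations are approximately known.

**Lemma 2.** There is a constant $C_*$, depending only on $J$ and $F_0$, with the following property. Let $1/K\le r\le1/2$ and $s\ge1$. Let $\mathcal P$ be a random finite subset of $v^\circ+B_{5nr}$ such that $\Pr(\mathcal P\cap S=\emptyset)\le e^{-\kappa\operatorname{vol}(S)}$ for every Borel subset $S$ of that cube.

With probability at least $1-e^{-s}$, the following holds for all $\delta\in[1/K,r]$ and all $F$ with a density and finite mean. If each $t\in\mathcal P$ has a point $t'$ with $|t'-t|\le\delta$ and $|p_F(t')-p_0(t)|\le\delta$, then
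$$\sup_{v^\circ+B_r}|p_F-p_0|\le L^{C_*}\Big(\delta+\frac{s}{\kappa r^J}\Big).$$

### 4.2 Identification of the Shock Distribution

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\delta=\delta_K\ge1/K$ be nonrandom. Then w.p.a.1 every $(m,F)\in\mathcal M\times\mathcal F$ with $|P(m,F)-P_0|\le\delta$ satisfies
$$\Delta(F)\le L^C\Big(\delta+\frac{H(\delta)}K\Big).\tag{2}$$

The theorem needs no rank, mixing, or renewal condition, and the exponent of $K$ does not depend on $J$. Two examples illustrate the bound for exactly matching models.

- If $(u,\beta,G)$ is a Lipschitz function of $d$ bounded parameters, then $H(1/K)\le Cdn$ and the error is at most $dK^{-1+o(1)}$.
- Suppose $G$ is known and $u$ is an unknown function of $k$ bounded covariates in a Hölder ball of order $a$. Then $H(\delta)\le C\delta^{-k/a}$ and the error is at most $K^{-a/(a+k)+o(1)}$.

Thus the semiparametric model is nearly the parametric model in which $F_0$ is known up to location.

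**Corollary 1.** For each $(m,F)$ in Theorem 1 there is $\mu\in\mathbb R^J$ with the following property. Take any finite dynamic program with discount factor at most $\bar\beta$ and deterministic payoffs bounded by $y\ge1$. Replace $F$ by $F_0$ and subtract $\mu_j$ from the payoff of each alternative $j\ge1$. Every CCP then changes by at most $yL^C(\delta+H(\delta)/K)$.

Theorem 1 also limits the influence of the prior. Fix $K$ and a realization of $\xi$ in the event of the theorem. Consider a posterior supported on $\mathcal M\times\mathcal F$ that is consistent for the CCPs in the sense of Norets and Shimizu (2022, Theorem 1). As the sample grows, it concentrates on distributions satisfying (2).

### 4.3 Exact Matching of CCPs and Lower Bounds

We construct observationally equivalent models by perturbing $W_0$. Let
$$\mathcal D=(-1)^{J+1}\partial_1\cdots\partial_J(\partial_1+\cdots+\partial_J).$$

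**Lemma 3.** Let $\phi$ be smooth and supported in a fixed cube, with $\sup|\mathcal D\phi|$ and $\sup|\nabla\phi|$ below a small constant. Then $f_0(\epsilon)+(\mathcal D\phi)(-\epsilon)$ is a positive density. Its distribution $F$ belongs to $\mathcal F$ and satisfies $W_F=W_0+\phi$ and $\Delta(F)\ge c\sup|\nabla\phi|$. If $\phi$ and $\nabla\phi$ vanish at every $V_0(x)$, then $P(m_0,F)=P_0$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold.

(i) Let $1\le d\le K$. Let $\mathcal M$ consist of the structures that differ from $m_0$ only in the payoffs of at most $d$ states, so that $H(1/K)\le Cdn$. For every $\xi$, some $(m,F)\in\mathcal M\times\mathcal F$ has $P(m,F)=P_0$ and $\Delta(F)\ge cd/K$.

(ii) If $J\ge2$, then w.p.a.1 some $F\in\mathcal F$ has $P(m_0,F)=P_0$ and $\Delta(F)\ge L^c/K$.

By part (ii), no power of $\log K$ can replace $L^C$ in (2) when $J\ge2$, even if the structure is known.

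### 4.4 Parameters and Counterfactuals

Now let $G$ be known and $u(x,j)=z_j(x)'\theta$. The covariates $z$ are bounded, and $\theta$ ranges over a bounded set of fixed dimension that contains the true value $\theta_0$. The discount factor is unknown. Put $Z_j=z_j-z_0+M_jz_0$, with $M$ evaluated at $\beta_0$. We use two conditions.

**(R1)** $\max_{x,\,j\ge1}|Z_j(x)'\tau-\mu_j|\ge c(|\tau|+|\mu|)$ for all $\tau$ and $\mu$.

**(R2)** The $JK\times K$ matrix with rows $G^j_x-G^0_x$ has a square submatrix of order at least $cK$ whose determinant is at least $e^{-CK}$ in absolute value.

Condition (R1) is a uniform version of the rank condition needed when $F_0$ is known up to location. Condition (R2) requires actions to affect the next state in many independent ways.

A *counterfactual* is a nonrandom finite state space with transitions and payoffs $z^{*\prime}\theta+\xi^*$, where $|z^*|,|\xi^*|\le C$. It may vary with $K$, and it shares $(\theta,\beta,F)$ with the observed model.

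**Theorem 3.** Suppose Assumptions 1 and 2, (R1), and (R2) hold. Fix a counterfactual and one of its CCPs. Then w.p.a.1:

(i) the identified set for $(\theta,\beta)$ has diameter at most $L^C/K$;

(ii) the identified set for the counterfactual CCP has diameter at most $L^C/K$, and at least $L^c/K$ if $J\ge2$.

Condition (R2) is not needed if $\beta$ is known.

## 5. Application: Rust's Replacement Model with Payoff Shifters

Let alternative 0 be engine replacement, with $z_0=0$ and next-period mileage in $\{1,2,3\}$. Let alternative 1 be maintenance, with $z_1(x)=x/K$. Under maintenance, mileage stays unchanged with a fixed probability $\pi_0>0$ and otherwise rises by one or two units. Add shifters satisfying Assumption 2.

Here $Z_1(x)=x/K$, so (R1) holds. Rows and columns $4,\ldots,K-2$ of $G^1-G^0$ form a triangular matrix with diagonal $\pi_0$, so (R2) holds. The maintenance cost, the discount factor, and counterfactual CCPs are therefore determined to within $K^{-1+o(1)}$.

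Both conditions survive the addition of repair alternatives with their own mileage coefficients and arbitrary transitions. The lower bound in Theorem 3 then applies as well.

## 6. Conclusion

With independent large-support payoff shifters, a finite-state model nearly identifies its shock distribution up to location, provided the other primitives have entropy at most $K^{1-a}$ for some $a>0$. What remains unidentified is essentially what would remain so if that distribution were known.

The results are asymptotic. Their constants depend on $J$ and $\bar\beta$, and we make no numerical claim for a particular $K$. They do not cover bounded shifters or transitions that depend on the shifters.

## Appendix. Proofs and Intermediate Results

### A.1 Preliminaries

The Hessian of $W_0$ has quadratic form $\sum_{i<j}\rho_{ij}(v)(h_i-h_j)^2$, where $h_0=0$ and $\rho_{ij}$ is the density of a tie for the maximum between $i$ and $j$. By Assumption 1, each $\rho_{ij}$ is bounded, continuous, and positive. Hence $p_0$ is Lipschitz and
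$$|p_0(v+h)-p_0(v)|\ge c_T\min\{1,|h|\}\quad\text{for }|v|\le T.\tag{3}$$
We let $T=T_K\to\infty$ as slowly as needed. In particular, $1\le T\le\log n$ and $c_T\ge1/n$.

If $\sup|p_F(\cdot+\mu)-p_0|\le\zeta$, integration gives
$$W_F(v+\mu)=W_0(v)+w_*+O(|v|\zeta),\qquad w_*=W_F(\mu)-W_0(0).\tag{4}$$

**Lemma 4.** Fix $\beta\le\bar\beta$ and $G$.

(i) $M^q$ annihilates constants and has absolute row sums at most $C$. The unique solution of $g=f+M(q\cdot g+t)$ is $g=f+M^q(q\cdot f+t)$.

(ii) Suppose $q(x)=0$, and put $b=M^q(x,x)\in\mathbb R^J$. For every $q'\in\Sigma$,
$$1-\bar\beta\le1-q'\cdot b\le(1-\bar\beta)^{-1}.$$
Replacing $q(x)$ by $q'$ multiplies $\det(I-\beta G^q)$ by $1-q'\cdot b$.

(iii) Let $0<\varrho<1/2$. Every $X'\subset X$ has a subset $A$ with $\#A\ge\varrho^C\#X'$ such that $\sum_{y\in A\setminus\{x\}}|M^q(x,y)|\le C\varrho$ for all $x\in A$ and all $q$.

*Proof.* (i) The first claims follow from the Neumann series. For the last, put $e=(I-\beta G^0)^{-1}(q\cdot g+t)$. Then $g_j=f_j+\beta(G^j-G^0)e$, so $e=\beta G^qe+q\cdot f+t$.

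(ii) The vector $y=(I-\beta G^q)^{-1}1_x$ counts discounted visits to $x$. Thus $0\le y\le y(x)$ and $1\le y(x)\le(1-\beta)^{-1}$. Since $y(x)=1+\beta G^0_xy$, we have $1-q'\cdot b=y(x)-\beta G_x^{q'}y$, which gives the bounds. The last claim is the rank-one determinant formula.

(iii) Let $\bar G=\sum_jG^j$, $k=\lceil\log(1/\varrho)/(1-\bar\beta)\rceil$, and $N=\sum_{t=1}^k\bar G^t$. The sum of the first $k$ terms of the series for $M^q_j$ is entrywise bounded by $N$. The remainder has absolute row sums at most $C\varrho$.

Select each state of $X'$ independently with probability $\pi=\varrho/(2k(J+1)^k)$. Keep a selected $x$ if $N(x,\cdot)$ sums to at most $\varrho$ over the other selected states. By Markov's inequality, a selected state is kept with probability at least $1/2$. Some outcome therefore keeps at least $\pi\#X'/2$ states. ∎

### A.2 Proof of Lemma 1

(i) The tail bound gives $|\xi|\le n^C$ w.p.a.1. Choose $a\ge1$ with $\bar\beta(J+1)^{1/a}<1$, and let $\bar G_0=\sum_jG_0^j$. The transition matrix of any policy is entrywise at most $\bar G_0$. By Jensen's inequality,
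$$|Q_0(x)|\le C+\sum_{t\ge0}\bar\beta^t\Big(\sum_y\bar G_0^t(x,y)|\xi(y)|^a\Big)^{1/a}.$$
The expectation of the $t$th term is at most $C\bar\beta^t(J+1)^{t/a}$. The bound for $V_0$ follows from (1).

(ii) Put $d_j(x)=Q_0(x)-u_0(x,j)-\beta_0G^j_{0,x}Q_0$ for $j=0,\ldots,J$. Equation (1) is equivalent to
$$\xi(x)=d(x)+(0,V_0(x))-W_0(V_0(x))\mathbf 1 .$$
This is a bijection between $\xi$ and $(Q_0,V_0)$. The change from $(Q_0,V_0)$ to the choice-specific values has unit Jacobian. The change from these values to $\xi$ has Jacobian $\det(I-\beta_0G_0^p)$, by the identity $\det(I-AB)=\det(I-BA)$. Hence $(Q_0,V_0)$ has density
$$\det(I-\beta_0G_0^p)\prod_x\psi_x\big(d(x)+(0,V_0(x))-W_0(V_0(x))\mathbf 1\big).\tag{5}$$

Fix $Q_0$ and vary $V_0(x)=v$. Only the determinant and the $x$th factor change. The determinant changes by a bounded factor, by Lemma 4(ii). The argument of $\psi_x$ has norm at least $\max_j|v_j+d_j(x)-d_0(x)|/2$, so the integral of that factor over $v$ is at most $C$.

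Let $X_0=\{x:|d(x)|\le T\}$. For $x\in X_0$, the conditional density is at least $c\exp\{-C(T+|v|)^{\gamma/2}\}$, which gives both lower bounds. By (i) and Markov's inequality, $\#X_0\ge K/2$ w.p.a.1.

(iii) The determinant in (5) is at most $2^K$. Integrating out $V_0$ proves the first claim.

For a set $S$ of $k$ states, condition on $\xi$ outside $S$ and on $\xi(x,0)$ for $x\in S$. Given $V_0$ on $S$, equation (1) determines $Q_0$ by contraction and then determines the remaining shifters. The derivative of this inverse map has bounded absolute row sums, so its determinant is at most $C^k$. The second claim follows because $\int\sup_t\psi_x(t_0,t)\,dt_0\le C$. ∎

### A.3 Proof of Lemma 2

Fix an alternative $j$ and put $v_0=0$. Its choice probability is a distribution function in the coordinates $(v_j-v_i)_{i\ne j}$. This change of coordinates preserves volume, and it and its inverse have norm at most 2. Center the new coordinates at the image of $v^\circ$ and divide them by $2r$.

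We obtain distribution functions $\Phi$ and $\Phi_0$. All marginal densities of $\Phi_0$ are bounded, and $\Phi_0$ is $Cr$-Lipschitz. The avoidance bound holds on $B_{n+3}$ with intensity $\kappa'=\kappa r^J$. Round $\delta$ up to a power of two. Location errors are now at most $\delta/r\le2$. We must bound $g=\Phi-\Phi_0$ on $B_1$.

Let $\bar g$ average $g$ over dyadic cells of side $2^{-n}$. Monotonicity of $\Phi$ and the Lipschitz bound give two facts.

- **(a)** Put $e=(\delta/r+2^{-n})\mathbf 1$. The sets $\{\bar g>C\delta\}+e$ and $\{\bar g<-C\delta\}-e$ contain no point of $\mathcal P$. For a point $t$ in the first set, $t'$ would lie coordinatewise above the whole cell, making $g(t')$ larger than the hypothesis allows. The second case is symmetric.
- **(b)** If $g(t)>a$, then $\bar g>a-C2^{-n}$ on the next cell along the diagonal. If $g(t)<-a$, the symmetric statement holds on the preceding cell.

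*Counting large coefficients.* On each unit lattice cube, expand $\bar g$ in tensor Haar functions with values $\pm1$ on their supports. There are $N_0=(n+1)^J$ types, and the supports of each type tile space. Put $I_k(a)=\int_{B_k}(|g|-a)_+$. We claim that, for $0<a\le1$ and a constant $C_0$,
$$\#\{\text{coefficients in }B_k\text{ exceeding }C_0a\text{ in absolute value}\}\le N_0I_{k+1}(a)/a^2.\tag{6}$$

Fix a type. If its supports have volume at least $a$, each coefficient exceeding $2a$ contributes at least $a^2$ to $I_k(a)$.

Otherwise, let $\mathcal I$ be the coordinates in which the type oscillates. For a box $U$ with unit sides outside $\mathcal I$, let $\sigma(U)$ be the $(\Phi+\Phi_0)$-mass of $U_{\mathcal I}\times(-\infty,t]$, averaged over $t\in U_{\mathcal I^c}$. A coefficient with support $U$ is, up to a factor of absolute value at most one, an average of mixed increments of $g$ within $U$. It is therefore at most $\sigma(U)$ in absolute value.

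Group the supports into congruent dyadic boxes $U'$ of volume in $[a,2a)$ by enlarging sides in $\mathcal I$. The function $\sigma$ is additive within each group. For every $i\in\mathcal I$, draw endpoints uniformly from the two intervals of equal length adjacent to $U'_i$. The resulting box contains $U'_{\mathcal I}$. Its $(\Phi+\Phi_0)$-mass is a mixed increment of $g$ plus twice its $\Phi_0$-mass, and the latter is $O(a)$. Averaging gives
$$\sigma(U')\le Ca+a^{-1}\sum_{U''}\int_{U''}(|g|-a)_+,$$
where $U''$ runs over at most $2^J$ neighboring boxes.

If $\sigma(U')>C_0a$ with $C_0$ large, the term $Ca$ can be absorbed. The group contains at most $\sigma(U')/(C_0a)$ large coefficients. Summing over groups and types proves (6).

*A union bound.* Consider sums $\hat g$ of $N\ge1$ Haar terms in $B_n$ with coefficients in $2^{-n}\mathbb Z\cap[-1,1]$. Form the sets $\{\pm\hat g>b\}\pm e$, with $b\in2^{-n}\mathbb Z\cap[0,2]$ and $\delta$ ranging over its dyadic values. There are at most $e^{CnN}$ such sets. With probability at least $1-e^{-s}$, for all $N$ and all alternatives, each such set that misses $\mathcal P$ has volume at most $CnNs/\kappa'$.

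Let $a\ge\delta$ and $k<n$. Keep and round the coefficients counted in (6). The resulting $\hat g$ is within $C_0N_0a$ of $\bar g$ on $B_k$. Facts (a) and (b) now give, with $\lambda=CN_0$,
$$\operatorname{vol}\big(B_{k-1}\cap\{|g|>\lambda a\}\big)\le\frac{CnN_0s}{\kappa'a^2}\,I_{k+1}(a).$$
This is trivial when $\lambda a\ge1$. Integrating over thresholds above $a$ yields
$$I_{k-1}(\lambda a)\le\frac{C\lambda nN_0s}{\kappa'a}\,I_{k+1}(a).$$

*Iteration.* Put $a_0=\max\{\delta,C\lambda nN_0s/\kappa'\}$ and $a_i=\lambda^ia_0$. Then
$$I_{n-2i}(a_i)\le(2n)^J\lambda^{-i(i-1)/2}.$$
For some $i\le C\sqrt{n/\log n}$, this is below $K^{-2}/N_0\le a_i^2/N_0$. If $a_i>1$, then $|g|\le a_i$ trivially. Otherwise, (6) shows that no large coefficient remains, so $\sup_{B_1}|g|\le\lambda a_i$. Since $\lambda^{i+2}nN_0\le L^{C}$, the lemma follows. ∎

### A.4 Comparing Two Models

For the upper bounds we work on the event $|\xi|\le n^C$. On this event, all Emax functions and value differences are bounded by a nonrandom $\bar v=n^C$.

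**Lemma 5.** Suppose $|P(m,F)-P_0|\le\delta$ with $1/K\le\delta\le1$. There are $\mu\in K^{-1}\mathbb Z^J$ and $\zeta$ such that
$$|\mu|\le C,\qquad\delta\le\zeta\le C(\Delta(F)+\delta),\qquad\sup|p_F(\cdot+\mu)-p_0|\le\zeta .$$
Put $h=V-V_0$ and $w=W_F(V)-W_0(V_0)$. With $M$ computed from $m$, define
$$\tilde u_j=u(\cdot,j)-u_0(\cdot,j)+(\beta G^j-\beta_0G_0^j)Q_0,\qquad f_j=\tilde u_j-\tilde u_0+M_j\tilde u_0 .$$
Then
$$h=f+Mw,\tag{7}$$
$$w-w_*=p\cdot(h-\mu)+O(n^C\zeta),\tag{8}$$
$$|h(x)-\mu|\le n^C\zeta\quad\text{whenever }|V_0(x)|\le T.\tag{9}$$

*Proof.* If $\Delta(F)$ exceeds a small constant, take $\mu=0$. Otherwise, round a near-minimizer in the definition of $\Delta$. Every alternative then has probability at least $c$ at $\mu$ under $F$. Markov's inequality for $\epsilon$ gives $|\mu|\le C$.

Subtracting the two versions of (1) gives
$$Q-Q_0=\tilde u_0+\beta G^0(Q-Q_0)+w,\qquad h_j=\tilde u_j-\tilde u_0+\beta(G^j-G^0)(Q-Q_0).$$
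This proves (7).

Write $\hat h=h-\mu$. At every state, $|p_0(V_0+\hat h)-p|\le2\zeta$. Together with (3) and $|\hat h|\le n^C$, this proves (9). Convexity gives
$$0\le W_0(V_0+\hat h)-W_0(V_0)-p\cdot\hat h\le\big(p_0(V_0+\hat h)-p\big)\cdot\hat h ,$$
and (8) follows from (4). ∎

### A.5 Proof of Theorem 1

Put $r=L^{-C_*-1}$, $\varrho=r^2$, and $H=H(\delta)$. Since $\Delta\le1$, we may assume $L^{C}(\delta+H/K)\le1$ for as large a constant $C$ as needed. In particular, $\delta\le\varrho$. We condition on $Q_0$, with $\#X_0\ge K/2$.

Take $(m,F)$ as in the theorem and apply Lemma 5. Replace $m$, in the definitions of $f$ and $M^q$ only, by the nearest center of a fixed minimal $\delta$-cover. Equation (7) then holds with an error $O(n^C\delta)$. For each center, choose $A\subset X_0$ by Lemma 4(iii). Thus $\#A\ge K/L^C$, and $f$, $M$, and $A$ are fixed given $Q_0$.

Let $\eta$ be the smallest power of two above $n^{C}(\zeta+\delta/\varrho)$, with $C$ large. Then
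$$\delta\le\varrho\eta\le n^C(\varrho\Delta(F)+\delta)\le n^Cr^2.\tag{10}$$
Call the triple consisting of the center, $\mu$, and $\eta$ a *label*. There are at most $e^{H+Cn}$ labels. All random events below are required for every label, so they cover all $(m,F)$ at once.

For $E\subset A$, let $\mathcal G_E$ be generated by $Q_0$ and the $V_0(y)$ with $y\notin A\setminus E$. Let $q_E$ equal zero on $A\setminus E$ and $p$ elsewhere. Write $b_x=M^{q_E}(x,x)$. Both $q_E$ and $b_x$ are $\mathcal G_E$-measurable.

**Step 1: few states in $A$ have $|h-\mu|>2\eta$.** Let $g$ solve $g=f-\mu+M(p\cdot g)$. By (7), (8), and Lemma 4(i),
$$h-\mu=g+O(n^C\zeta).$$
By (9) and the choice of $\eta$, we have $|g(x)|\le\eta/n$ whenever $V_0(x)\in B_1$.

Put $g_E=f-\mu+M^{q_E}(q_E\cdot(f-\mu))$, which is $\mathcal G_E$-measurable. If $|g|\le y$ on $A\setminus E$, Lemma 4 gives
$$g(x)=g_E(x)+b_x\,\big(p(x)\cdot g(x)\big)+O(\varrho y),\qquad x\in A\setminus E .$$
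The matrix $I-b_xp(x)'$ and its inverse are bounded, by Lemma 4(ii). Hence there is a constant $C_1$ with
$$|g_E(x)|\le C_1(|g(x)|+\varrho y),\qquad|g(x)|\le C_1(|g_E(x)|+\varrho y).\tag{11}$$

Let $C_2=C_1(2C_1+1)$ and $\ell=\lceil2\sqrt{n/\log n}\rceil$. For $0\le i\le\ell$, define
$$\eta_i=\eta(C_2\varrho)^{i-\ell},\qquad E_i=\{x\in A:|g(x)|>\eta_i\}.$$
Since $\eta_0\ge K$, the set $E_0$ is empty. Also define
$$Y_i(E)=\{x\in A\setminus E:|g_E(x)|>2C_1\varrho\eta_i\}.$$
For $i<\ell$, (11) gives $E_{i+1}\subset E_i\cup Y_i(E_i)$. It also gives $|g|>\varrho\eta_i\ge\eta/C_2$ on $Y_i(E_i)$. Thus no state of $Y_i(E_i)$ has $V_0(x)\in B_1$.

For fixed $E$, the set $Y_i(E)$ is $\mathcal G_E$-measurable. By Lemma 1(ii) and successive conditioning, all its states miss $B_1$ with conditional probability at most $e^{-\#Y_i(E)/n}$. Take a union bound over labels, $i$, and $E$. W.p.a.1, every such miss has
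$$\#Y_i(E)\le n(H+Cn+2n\,\#E).$$
Iterating shows that $\#E_\ell\le(4n^2)^\ell(H+Cn)\le L^C(1+H)$, which is at most $\#A/2$. From now on take $E=E_\ell$. By (8),
$$|h-\mu|\le2\eta\quad\text{and}\quad|w-w_*|\le C\eta\qquad\text{on }A\setminus E.\tag{12}$$

**Step 2: many states obey the same one-state equation.** For $y\notin A\setminus E$, define
$$a_F(y)=\min_{|v|\le\bar v}\{W_F(v)-p(y)\cdot v\}-W_0(V_0(y))+p(y)\cdot V_0(y).$$
By convexity, $V(y)$ attains this minimum up to $O(\bar v\delta)$. Thus
$$w(y)=p(y)\cdot h(y)+a_F(y)+O(\bar v\delta).$$
Extend $a_F$ by the value $w_*$ on $A\setminus E$, and put
$$\alpha=f-\mu+M^{q_E}(q_E\cdot f+a_F).$$
Equation (7), Lemma 4, and (12) give
$$h(x)-\mu=\alpha(x)+b_x(w(x)-w_*)+O(\varrho\eta),\qquad x\in A\setminus E.\tag{13}$$
In particular, $|\alpha|\le C\eta$ there.

Given the label and $\mathcal G_E$, the array $\alpha$ depends on $F$ only through the restriction of $W_F$ to $B_{\bar v}$. This dependence is $C$-Lipschitz in the uniform norm. The function $W_F-W_0(\cdot-\mu)$ is $J\eta$-Lipschitz and bounded by $C\bar v$ on that cube. Such functions have a nonrandom $\varrho\eta$-net whose log-cardinality is at most $C(\bar v/\varrho)^J+Cn\le L^C$.

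Let $\hat\alpha$ be computed from the nearest element of this net. The pairs $(\hat\alpha(x)/\eta,b_x)$ lie in a bounded subset of $\mathbb R^{2J}$. By the pigeonhole principle, they vary by at most $\varrho$ on a set $A'\subset A\setminus E$ with $\#A'\ge K/L^C$. Choose $A'$ by a fixed rule. By (12) and (13), there are $a,b\in\mathbb R^J$, with $b$ equal to one of the $b_x$, such that
$$h(x)=a+b\,w(x)+O(\varrho\eta),\qquad x\in A'.\tag{14}$$

The set $A'$ is indexed by a label, a set $E$ of size at most $L^C(1+H)$, and an element of the net. There are at most $\exp\{L^C(1+H)\}$ indices. For each fixed index at which the rule produces a set, that set is $\mathcal G_E$-measurable. Conditionally on $\mathcal G_E$, Lemma 1(ii) shows that $\{V_0(x):x\in A'\}$ satisfies the avoidance bound of Lemma 2 on $B_R$, with $\kappa=K/L^C$.

A union bound therefore gives two properties w.p.a.1, simultaneously for all indices.

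- Every cube of radius $r$ in $B_R$ contains some $V_0(x)$ with $x\in A'$.
- The conclusion of Lemma 2 holds for these points, with $s=L^C(1+H)$, at every center $v^\circ\in(r/2)\mathbb Z^J\cap B_{R-1}$.

The rest of the proof is deterministic.

**Step 3: the one-state equation.** Let $\omega(v)$ be the solution $t$ of
$$t=W_F(v+a+bt)-W_0(v).$$
It exists and is unique, because the difference of the two sides has slope at least $1-\bar\beta$ by Lemma 4(ii). Put
$$k(v)=a+b\,\omega(v),\qquad\Psi(v)=v+k(v),\qquad D(v)=p_F(\Psi(v))-p_0(v).$$
Implicit differentiation gives $\nabla\omega=D/(1-b\cdot p_F(\Psi))$. With (14), this yields
$$|\nabla k|\le C|D|,\qquad h(x)=k(V_0(x))+O(\varrho\eta)\ \text{ on }A'.\tag{15}$$
The map $\Psi$ is Lipschitz. It has the Lipschitz inverse $y\mapsto y-a-bt$, where $t$ solves $t=W_F(y)-W_0(y-a-bt)$.

We first show that $|D|\le Cr$ on $B_{R-1}$. Fix $v$ and an alternative $j$. Let $e^j$ be the $j$th unit vector, with $e^0=-\mathbf 1$. Choose $x\in A'$ with $V_0(x)$ within $r$ of $\Psi^{-1}(\Psi(v)+C're^j)$.

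For a large constant $C'$, (10) and (15) show that $V(x)$ favors $j$ over every other alternative at least as much as $\Psi(v)$ does. The probability of $j$ under $F$ at $\Psi(v)$ is therefore at most its true probability at $V_0(x)$ plus $\delta$. That is at most its true probability at $v$ plus $Cr$. Probabilities sum to one, so these upper bounds give $|D(v)|\le Cr$.

**Step 4: contraction.** Let $D_i$ be the supremum of $|D|$ on $B_{R-1-6nri}$, for $0\le i\le n$. Given $v$ in the $(i+1)$st cube, take the nearest center $v^\circ$. For $x\in A'$ with $V_0(x)\in v^\circ+B_{5nr}$, (15) gives
$$|V(x)-k(v^\circ)-V_0(x)|\le C(nrD_i+\varrho\eta)\le r.$$
Apply Lemma 2 to $p_F(\cdot+k(v^\circ))$, with $t'=V(x)-k(v^\circ)$. Evaluate its conclusion at $v+k(v)-k(v^\circ)$, which lies in $v^\circ+B_r$. We obtain
$$D_{i+1}\le CL^{C_*}(nrD_i+\varrho\eta)+L^C(1+H)/K .$$
The coefficient on $D_i$ is $Cn/L\le1/2$. After $n$ steps,
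$$\sup_{B_{R-2}}|D|\le\bar D:=CL^{C_*}\varrho\eta+L^C(1+H)/K .$$

**Step 5: conclusion.** By (15), $|k-k(0)|\le CR\bar D$ on $B_{R-2}$. We may assume $CR\bar D\le1$. For $v\in B_{R-3}$, the point $\Psi^{-1}(v+k(0))$ is within $CR\bar D$ of $v$. Hence
$$|p_F(v+k(0))-p_0(v)|\le CR\bar D\quad\text{on }B_{R-3}.$$

In the difference coordinates for each alternative, two distribution functions now agree within $CR\bar D$ on a cube of true mass at least $1-1/K$. By inclusion–exclusion, their masses on every box in that cube agree within $CR\bar D$. Both therefore put mass at most $CR\bar D+1/K$ outside it, and the bound extends to $\mathbb R^J$. By (10),
$$\Delta(F)\le CR\bar D\le n^CL^{C_*}\varrho\,\Delta(F)+L^C(\delta+H/K).$$
The coefficient on $\Delta(F)$ tends to zero, which proves (2). ∎

*Proof of Corollary 1.* Take $\mu$ and $\zeta$ from Lemma 5. Let $V$ and $V'$ be the value differences before and after the replacement. Both are $O(y)$. By (1), (4), and the mean value theorem, $g=V-\mu-V'$ satisfies $g=M(q\cdot g+O(y\zeta))$ for some policy $q$. Lemma 4(i) gives $|g|\le Cy\zeta$. The claim follows because $p_0$ is Lipschitz. ∎

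### A.6 Proofs of Lemma 3 and Theorem 2

*Proof of Lemma 3.* Let $N(v)=\max\{0,v_1,\ldots,v_J\}$. Then $\sum_j\partial_jN=1-\prod_j1\{v_j\le0\}$, so $\mathcal DN$ is the unit mass at zero. Thus $W_F-W_0=N*\mathcal D\phi=\phi$. The perturbation of the density integrates to zero, and its smallness preserves positivity and the moment bound.

If $\phi$ and $\nabla\phi$ vanish at all $V_0(x)$, then $(Q_0,V_0)$ solves (1) under $F$ with the same CCPs.

Finally, suppose $\sup|p_F(\cdot+\mu)-p_0|\le\zeta\le\sup|\nabla\phi|$. Inequality (3) at zero gives $|\mu|\le1$. At a fixed point far from the support, it gives $|\mu|\le C\zeta$. Since $p_0$ is Lipschitz, $\sup|\nabla\phi|\le C\zeta$. ∎

Fix a smooth $\chi$ supported in $(-1,1)^J$ with $\partial_1\chi(0)=1$. Consider a box with center $y$ and half-widths $a_1\le a_2=\cdots=a_J$. Its *bump of slope* $\lambda$ is
$$\phi(v)=\lambda a_1\,\chi\big(((v_i-y_i)/a_i)_i\big).$$
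It satisfies $\partial_1\phi(y)=\lambda$ and
$$|\phi|\le C|\lambda|a_1,\qquad|\partial_i\phi|\le C|\lambda|a_1/a_i,\qquad|\mathcal D\phi|\le C|\lambda|\Big/\prod_ia_i .\tag{16}$$

*Proof of Theorem 2(i).* Cut $[0,1]^J$ into $\lceil K/d\rceil$ equal slabs along the first coordinate. The interior of some slab contains at most $d$ of the $V_0(x)$. Apply Lemma 3 to its bump of slope $cd/K$.

The resulting $F$ has a positive density, so $p_F$ is a bijection onto the interior of $\Sigma$. For each affected state, let $V(x)$ solve $p_F(V(x))=p(x)$. This point lies in the slab, because $p_F=p_0$ outside it. By (3), it is within $Ccd/K$ of $V_0(x)$.

At these states, choose $u(x,\cdot)$ so that (1) holds with $V(x)$ and $Q=Q_0$. For small $c$, the payoffs change by less than one. The CCPs are unchanged, and Lemma 3 gives the bound on $\Delta(F)$. ∎

Part (ii) follows from Lemma 3 and the next lemma.

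**Lemma 6.** Let $J\ge2$, and let $v^*$ be nonrandom and bounded. W.p.a.1 there is a smooth $\phi$, supported in $v^*+B_1$, such that $\phi$ and $\nabla\phi$ vanish at every $V_0(x)$ and
$$\partial_1\phi(v^*)=L^{1/100}/K,\qquad\sup|\phi|+\max_{i\ge2}\sup|\partial_i\phi|=o(1/K),\qquad\sup\big(|\nabla\phi|+|\mathcal D\phi|\big)=o(1).$$

*Proof.* Call the $V_0(x)$ *design points*. We create a slope at $v^*$ and cancel its effect at the design points in successive rounds. Each correction averages many differently shaped bumps, so it has a small effect elsewhere.

*Boxes.* Put
$$N=\lceil n^{1/4}\rceil,\qquad\lambda_t=L^{1/100}N^{-t/2}/K,\qquad\nu_t=n\lambda_t .$$
Let $\gamma_t=0.7$ for even $t$ and $\gamma_t=0.9$ for odd $t$. For $i=1,\ldots,N$, let $U_{ti}$ be the centered box with $a_1=K^{-\gamma_t-0.01i/N}$ and $\prod_la_l=\nu_t$. Let $\bar U_t$ be the smallest box containing all $U_{ti}$.

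We use only $t=O(\sqrt{n/\log n})$, so $\nu_t=K^{-1+o(1)}$. All half-widths are at most $K^{-c}$, and $a_1/a_2\le K^{-0.4+o(1)}$. Two further facts follow from the side lengths.

- Translates of $\bar U_{t-1}$ and $2\bar U_t$ intersect in volume at most $K^{-1.19+o(1)}$.
- $U_{ti}\cap U_{t,i+l}$ has volume $2^J\nu_tK^{-0.01l/N}$ and lies in every intermediate box.

Let $S_0=\{v^*\}$. Let $S_{t+1}$ consist of the design points outside $S_0\cup\cdots\cup S_t$ that lie in $y+U_{ti}$ for some $y\in S_t$ and some $i$. Assign each point one such parent $y$. Every point is then joined to $v^*$ by a chain of distinct points.

*Typical configurations.* By Lemma 1(iii), the expected number of $k$-tuples of distinct design points in a set is at most $(CK)^k$ times its volume. Step $t$ of a chain therefore contributes a factor $\Lambda_t=CNK\nu_t$. Here $\log\Lambda_t=\log\Lambda_0-(t/2)\log N$, so
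$$\Gamma:=\prod_t\max\{1,\Lambda_t\}=\exp\Big\{(1+o(1))\frac{(\log\Lambda_0)^2}{\log N}\Big\}\le K^{0.001}.$$
Put $\bar t=\lceil8\log\Lambda_0/\log N\rceil+1$ and $\sigma=K^{-1.1/J}$. The following hold w.p.a.1.

**(a)** *$S_{\bar t}$ is empty.* The expected number of chains of that length is at most $\prod_{t<\bar t}\Lambda_t\le\Lambda_0^{-\bar t}$.

**(b)** *For $y\in S_t$, the box $y+2\bar U_t$ contains no other point of $S_0\cup\cdots\cup S_t$.* A violating point $y'$ has a chain that avoids $y$. Count the tree formed by the two chains, integrating over $y$ last. That point lies in translates of both $\bar U_{t-1}$ and $2\bar U_t$. The expected count is at most $\Gamma^2K^{-0.19+o(1)}$.

**(c)** *For $y\in S_t$, at most $N/2$ indices $i<N$ are blocked.* An index is blocked if another design point lies in $y+(U_{ti}\cap U_{t,i+1})$. Given (b), such points are not in the chain of $y$. Each blocks an interval of indices. A violation gives at most $N$ distinct points whose intervals have total length at least $N/2$. The expected count is at most
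$$\bar t\,\Gamma\sum_{k\le N}(CN^2K\nu_0)^kK^{-0.005}\le K^{-0.004+o(1)}.$$

**(d)** *No other design point is within $2\sigma$ of a point of $\bigcup_tS_t$.* Neighbors outside the point's chain have expected count at most $C\bar t\,\Gamma K\sigma^J\to0$. For a neighbor in the chain, the last point is confined to volume $CK^{-0.7}\sigma^{J-1}\le CK^{-1.25}$. The expected count is then at most $\Gamma K^{-0.25+o(1)}$.

*Construction.* In round 0, let $\phi$ be the average of the bumps of slope $\lambda_0$ on $v^*+U_{0i}$, over unblocked $i<N$. In round $t\ge1$, for each $y\in S_t$, add the average of the bumps of slope $-\partial_1\phi(y)$ on $y+U_{ti}$, again over unblocked $i<N$.

By (b), corrections at different centers in the same round have disjoint supports and leave earlier centers untouched. No design point other than $y$ lies in two of the boxes used at $y$. By (c) and (16), if the slopes in round $t$ are at most $\lambda_t$, those in round $t+1$ are at most $C\lambda_t/N\le\lambda_{t+1}$.

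By (a), the process stops with $\partial_1\phi=0$ at all design points and $\partial_1\phi(v^*)=\lambda_0$. By (16),
$$|\mathcal D\phi|\le C\bar t/n,\qquad|\phi|\le K^{-1.7+o(1)},\qquad|\partial_1\phi|\le C\lambda_0,\qquad|\partial_i\phi|\le K^{-1.4+o(1)}\ \ (i\ge2).$$

Finally, at each design point $y\in\bigcup_tS_t$, subtract the first-order Taylor polynomial of $\phi$ times a smooth cutoff of radius $\sigma$ that equals one near $y$. By (d), these corrections have disjoint supports that avoid $v^*$ and the other design points. They add at most
$$C\sigma^{-J-1}\big(|\phi(y)|+\sigma|\nabla\phi(y)|\big)=o(1)$$
to $|\mathcal D\phi|$, since $\sigma^{J+1}\ge K^{-1.65}$. They add $o(\sigma^J)=o(1/K)$ to $|\phi|$ and $|\nabla\phi|$. All remaining design points lie outside every support used. ∎

### A.7 Proof of Theorem 3

*Utility parameters.* Apply Theorem 1 with $\delta=1/K$ and $H\le Cn$. For every exactly matching $(\theta,\beta,F)$, Lemma 5 holds with $\zeta\le L^C/K$. Put $\tau=\theta-\theta_0$, $b=\beta-\beta_0$, and $\hat h=h-\mu$. Let a superscript $\beta$ mark the discount factor used in $Z$ and $M$. Equation (7) reads
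$$\hat h=Z^\beta\tau-\mu+bY^\beta+M^\beta(w-w_*),\qquad Y_j^\beta=(G^j-G^0)(I-\beta G^0)^{-1}Q_0 .\tag{17}$$
Set $e=n^C(\zeta+|b|)$. With $Z$ and $M$ evaluated at $\beta_0$, (8) gives
$$\hat h=Z\tau-\mu+M(p\cdot\hat h)+O(e).\tag{18}$$
Lemma 4(i) implies $|\hat h|\le C|Z\tau-\mu|+Ce$.

The arrays $Z\tau-\mu$ form a nonrandom space of fixed dimension. Choose coordinates that maximize the absolute determinant of a basis. By Cramer's rule, these finitely many coordinates control the maximum norm up to a constant. Evaluating (18) at them gives
$$|Z\tau-\mu|\le C\sum_y\pi(y)|\hat h(y)|+Ce$$
for a nonrandom probability vector $\pi$.

Let $S=\{y:|V_0(y)|>T\}$. By Lemma 1(i) and Markov's inequality, $\pi(S)\le T^{-1/2}$ and $\#S\le KT^{-1/2}$ w.p.a.1. Use (9) off $S$, and absorb the contribution of $S$. With (R1), this gives
$$|\tau|+|\mu|+|\hat h|\le n^C(\zeta+|b|).\tag{19}$$
This proves (i) when $\beta$ is known.

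*Discount factor.* Suppose $|b|\ge L\zeta$, and divide (17) by $b$. By (8) and (19), the quantities $\tau/b$, $\mu/b$, $\hat h/b$, and $(w-w_*)/b$ are bounded by $n^C$. The last two are $O(n^C/L)$ off $S$.

Round $\beta$ and these quantities to a grid of mesh $n^{-C'}$, with $C'$ large. For some grid value $\beta'$, the array $Y^{\beta'}$ is then within $1/n$ of a member of a nonrandom list. Counting the choices of $S$, the list has at most $2^Kn^{C(1+K/\sqrt T)}$ members.

Put $y=(I-\beta'G^0)^{-1}Q_0$. By Lemma 1(iii), its density is at most $C^K$. Entrywise, $y$ is bounded by $(I-\bar\beta G^0)^{-1}$ applied to the absolute values of $Q_0$. Thus w.p.a.1, $\|y\|_1\le TK$ for all $\beta'$.

Let $k\ge cK$ be the order of the submatrix in (R2). The other $K-k$ coordinates of $y$ range over volume at most $(2TK)^{K-k}/(K-k)!\le(CT)^K$. Given them, proximity to one member of the list confines the remaining $k$ coordinates to volume at most $e^{CK}(2/n)^k$.

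The total probability is at most $(CT)^Kn^{-cK+o(K)}$, which tends to zero. Hence w.p.a.1 every matching model has $|b|<L\zeta$, and (19) proves (i).

*Counterfactuals.* Under $F_0$, counterfactual CCPs are Lipschitz in the payoffs and in $\beta$, by contraction. Corollary 1, (19), and part (i) give the upper bound.

For the lower bound, apply Lemma 6 with $v^*$ equal to the true counterfactual value differences at the chosen state. If the chosen alternative is not 0, relabel it as 1. Lemma 3 gives $F$ with $P(m_0,F)=P_0$.

Under $F$, the counterfactual value differences move by at most $C\sup|\phi|=o(1/K)$. The map $p_F$ is $C$-Lipschitz, because the density of $F$ is a bounded perturbation of $f_0$ on a fixed cube. The counterfactual CCP therefore changes by $L^{1/100}/K+o(1/K)$ in absolute value. ∎
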